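\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{A cube-root law for belief propagation\\ on fountain codes near zero overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the largest probability with which belief propagation can decode an LT code of length $k$ from exactly $k$ output symbols. It is $\exp(-(\kappa+o(1))k^{1/3})$, where $\kappa=5.567\ldots$ comes from the first zero of the Airy function. The ideal soliton distribution attains this exponent, although in the Poisson model of Maneva and Shokrollahi, with mean $k$, it succeeds with probability $k^{-O(1)}$. We also find the optimal exponent for LT codes with $k+m$ output symbols, for every $m=o(\sqrt k)$. Its order is $k/(m^2+k^{2/3})$. In this range we prove that no fountain code with independent, identically distributed output symbols and no precode improves the exponent by more than a constant factor.
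\end{abstract}

\section{Introduction}

A fountain code \cite{blmr,lt} turns $k$ input symbols into a stream of independent output symbols, each the sum of a random subset of the inputs. In an LT code the probability of a subset depends only on its size. The receiver collects $n$ output symbols and runs belief propagation, which repeatedly solves an equation with one unknown. This requires $n\ge k$, and we call $m=n-k$ the overhead.

Maneva and Shokrollahi \cite{ms} simplified the analysis of this decoder by letting the number of received symbols be random, so that different subsets arrive independently. In this Poisson model the ripple size is a Markov chain, and the limit theorem of Darling and Norris \cite{dn} applies. They return to a fixed number of symbols by concentration inequalities, which blur $n$ by about $\sqrt n$. They also remark that the approach extends to general fountain codes. We study the range that this comparison cannot resolve, $m=o(\sqrt k)$, and find that the two models are very far apart there.

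We consider two questions. The first is how well an LT code can do in this range. We show that the best success probability is
$$
\begin{array}{ll}
\exp\bigl(-(\kappa+o(1))\,k^{1/3}\bigr) & \mbox{if } m=o(k^{1/3}),\\[4pt]
\exp\bigl(-(2\alpha^3+o(1))\,k/m^2\bigr) & \mbox{if } k^{1/3}\ll m\ll\sqrt k,
\end{array}
$$
where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function and $\kappa=3\cdot2^{-1/3}\alpha$. A single formula covers both cases and the transition between them. For $m=o(\sqrt{k/\log k})$ the optimal exponent is attained by the ideal soliton distribution, which Luby \cite{lt} set aside as too fragile for practical use. The proof also gives an explicit bound at every finite length, in terms of zeros of Bessel functions.

The second question is whether one can do better without symmetry, for instance by unequal weights or spatial coupling. For an arbitrary distribution on subsets we prove the same upper bounds with smaller constants: $1.92\ldots$ replaces $\kappa$, and $1.05\ldots$ replaces $2\alpha^3$. This settles the order of the exponent for all such codes. We do not determine the best constant outside the class of LT codes.

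For $m=0$ these are statements about random matrices. Decoding succeeds exactly when the received $k\times k$ matrix can be made triangular, with ones on the diagonal, by permuting rows and columns. So the largest probability of this event for a $0/1$ matrix with independent, identically distributed rows is $\exp(-\Theta(k^{1/3}))$. By comparison, a uniformly random matrix is invertible over $\mathbb F_2$ with probability about $0.289$.

Earlier asymptotic work concerns larger overheads. Luby \cite{lt} showed that overhead $O(\sqrt k\log^2(k/\delta))$ suffices for error probability $\delta$. Maatouk and Shokrollahi \cite{maat} computed the variance of the ripple, and S{\o}rensen, Popovski and {\O}stergaard \cite{spo} designed codes with a decreasing ripple. For a given length and distribution, the error probability can be computed by the algorithm of Karp, Luby and Shokrollahi \cite{kls}. Closest to our first question is the work of Hyyti\"a, Tirronen and Virtamo \cite{htv}, who optimized degree distributions for $k\le30$, with the probability of decoding from exactly $k$ symbols as one objective. We know of no earlier determination of its rate of decay.

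Several of our tools come from elsewhere. The exponential thresholds of Section~\ref{sec:def} are a form of Sellke's construction for epidemics \cite{sellke}. That surplus edges are governed by the area under an exploration walk is familiar from Spencer \cite{spencer} and Aldous \cite{aldous}. The link between such areas and the Airy function is classical \cite{janson,fs,isv}. Similar cube-root exponents occur for time-inhomogeneous walks \cite{mallein} and in enumeration \cite{efw}, and our analysis of the soliton follows the block method of Mogulskii \cite{mog}. The main new steps are the two upper bounds, which have to hold for all codes at once.

Section~\ref{sec:def} gives an exact identity between the two models. Section~\ref{sec:lt} treats LT codes. Section~\ref{sec:gen} treats general fountain codes and draws the consequences for the Poisson model. We end with open problems.

\section{Background and Definitions}
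\label{sec:def}

A \emph{fountain code} of length $k$ is a probability distribution $\omega$ on the nonempty subsets of $[k]=\{1,\ldots,k\}$. We identify an output symbol with its subset. The code is an \emph{LT code} with degree distribution $\Omega$ if $\omega_F=\Omega_d/\binom kd$ whenever $|F|=d$. The \emph{ideal soliton} has $\Omega_1=1/k$ and $\Omega_d=1/(d(d-1))$ for $2\le d\le k$. Codes may depend on $k$ and $m$ in any way, and there is no bound on the degrees.

\subsection{Belief propagation}

The decoder keeps a set $A$ of decoded input symbols, initially empty. The \emph{ripple} is the set of $v\notin A$ such that $F\setminus A=\{v\}$ for some received $F$. At each step the smallest element of the ripple joins $A$. The decoder succeeds if it reaches $A=[k]$. Let $S_f(n)$ be the probability of success from $n$ independent samples of $\omega$. It is nondecreasing in $n$ and vanishes for $n<k$.

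\subsection{The Poisson model and its thresholds}

In the Poisson model with mean $\lambda$, the sets $F$ are received independently, each a Poisson number of times with mean $w_F=\lambda\omega_F$. The total number $N$ of symbols is Poisson with mean $\lambda$, and the success probability is
$$S_p(\lambda)=\sum_n\Pr[N=n]\,S_f(n).$$
In \cite{ms} a set is present with probability $w_F$ rather than $1-e^{-w_F}$, which can only help the decoder.

Our main object is the generating function
\begin{equation}\label{eq:Z}
Z(\theta)=\sum_{j\ge0}\Pr[N=k+j]\;S_f(k+j)\,(1-\theta)^j,\qquad 0\le\theta\le1,
\end{equation}
with $0^0=1$. It runs from $Z(0)=S_p(\lambda)$ to $Z(1)=\Pr[N=k]\,S_f(k)$.

For $v\notin A$ put
$$a_v(A)=\sum_{F:\ F\setminus A=\{v\}}w_F.$$
This is nondecreasing in $A$. For a sequence $v_1,v_2,\ldots$ we always write $A_i=\{v_1,\ldots,v_i\}$. Counting each $F$ at its last element shows that every ordering of $[k]$ satisfies
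\begin{equation}\label{eq:sum}
\sum_{i=1}^k a_{v_i}(A_{i-1})=\lambda .
\end{equation}
Let $E_1,\ldots,E_k$ be independent exponential variables with mean $1$, which we call \emph{thresholds}. Let $\D$ be the event that some ordering has $E_{v_i}\le a_{v_i}(A_{i-1})$ for all $i$. Equivalently,
\begin{equation}\label{eq:open}
\mbox{for every proper subset $A$ there is $v\notin A$ with } E_v\le a_v(A).
\end{equation}
Indeed, given such an ordering, take for $v$ its first element outside $A$. Conversely, (\ref{eq:open}) lets us build an ordering greedily. By (\ref{eq:sum}) we have $\sum_vE_v\le\lambda$ on $\D$.

\begin{lemma}\label{lem:id}
For every fountain code, every $\lambda>0$ and every $\theta\in[0,1]$,
$$Z(\theta)=\Ex\Bigl[\exp\Bigl(-\theta\Bigl(\lambda-\sum_vE_v\Bigr)\Bigr);\ \D\Bigr].$$
\end{lemma}

\begin{proof}
Give each $v$ an independent Poisson process $\Pi_v$ of rate $1$ on $[0,\infty)$, and let $E_v$ be its first point. We generate the received symbols while the decoder runs. When $F\setminus A$ first becomes a singleton $\{v\}$, assign to $F$ the next unused interval of length $w_F$ on the line of $v$. The number of copies of $F$ is the number of points of $\Pi_v$ in that interval. Each set is assigned at most once, to an interval not yet examined, so the counts have the correct joint law. Sets that are never assigned get independent Poisson counts at the end.

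When the decoded set is $A$, the intervals assigned to $v\notin A$ fill $[0,a_v(A)]$. Hence $v$ is in the ripple exactly when $E_v\le a_v(A)$. The run of the decoder is therefore a function of the thresholds, and by (\ref{eq:open}) it succeeds exactly on $\D$.

On $\D$ every set is assigned. If $v_1,\ldots,v_k$ is the decoding order, then $N=\sum_i\Pi_{v_i}[0,a_{v_i}(A_{i-1})]$. Given the thresholds, $N-k$ is thus Poisson with mean $\sum_i(a_{v_i}(A_{i-1})-E_{v_i})=\lambda-\sum_vE_v$. Taking the expectation of $(1-\theta)^{N-k}$ on $\D$ proves the lemma.
\end{proof}

\section{Asymptotic Analysis of LT Codes at Small Overhead}
\label{sec:lt}

Let $-\alpha$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$\gamma=2^{-1/3}\alpha=1.8557\ldots,\qquad \kappa=3\gamma=5.567\ldots.$$
For a constant $b>0$ define
$$I_b(k,m)=\max_{0\le\theta\le1}\ \bigl\{\,b\,k^{1/3}\theta^{2/3}+m\log(1-\theta)\,\bigr\},$$
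where the second term is $0$ if $m=0$. Elementary calculus shows that $I_b(k,m)$ is of order $k/(m^2+k^{2/3})$, and that
$$I_b(k,m)\sim b\,k^{1/3}\ \mbox{ if } m=o(k^{1/3}),\qquad
I_b(k,m)\sim\frac{4b^3}{27}\,\frac k{m^2}\ \mbox{ if } m/k^{1/3}\to\infty .$$
For $b=\kappa$ the last constant is $2\alpha^3=25.56\ldots$.

\begin{theorem}\label{thm:lt}
Let $m=m(k)\ge0$ be integers with $m=o(\sqrt k)$. As $k\to\infty$, the maximum over all LT codes of length $k$ satisfies
$$\max_\Omega\ S_f(k+m)=\exp\bigl(-(1+o(1))\,I_\kappa(k,m)\bigr).$$
If $m=o(\sqrt{k/\log k})$, the same formula holds for the ideal soliton.
\end{theorem}

We first estimate $Z(\theta)$ from both sides and then extract $S_f$. For $\theta\in(0,1]$ we use the notation
$$V(x)=e^{-\theta x}\,\mathbf 1_{\{x\ge0\}},\qquad \Lambda=(\theta^2k)^{1/3},\qquad t_u=(u/\theta)^{2/3}.$$
Note that $t_k=k/\Lambda$ and $\sum_{u\le k}1/t_u\le3\Lambda$. In asymptotic statements $\theta$ may depend on $k$.

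\subsection{A random walk}

For an LT code, write $w_d$ for the common value of $w_F$ on sets of size $d$. Then $a_v(A)$ depends only on the number $u=k-|A|$ of undecoded symbols, and equals
$$a(u)=\sum_d w_d\binom{k-u}{d-1}.$$
The event $\D$ says that for each $u$ the $(k-u+1)$-st smallest threshold is at most $a(u)$. By R\'enyi's representation these order statistics are $\sum_{j=u}^k\xi_j/j$, where the $\xi_j$ are independent exponentials with mean $1$. So Lemma~\ref{lem:id} and (\ref{eq:sum}) give
\begin{equation}\label{eq:walk}
Z(\theta)=\Ex\prod_{u=1}^kV(X_u),\qquad\mbox{where}\quad X_u=a(u)-\sum_{j=u}^k\frac{\xi_j}j .
\end{equation}
We view $X_u$ as a walk that runs from $u=k$ down to $u=1$. The degree distribution enters only through its drift.

\subsection{A bound for every degree distribution}

A drift translates the density of the walk, so it does not change the $L^2$ norm of that density. We therefore follow this norm. Let $z_\nu$ be the first positive zero of the Bessel function $J_\nu$. We use the following facts from \cite[\S10.6, \S10.21]{dlmf}. For $\nu\ge1$ we have $z_{\nu-1}<z_\nu$ and $zJ_\nu'(z)+\nu J_\nu(z)=zJ_{\nu-1}(z)$. As $\nu\to\infty$,
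\begin{equation}\label{eq:zero}
z_\nu=\nu+\gamma\nu^{1/3}+O(\nu^{-1/3}).
\end{equation}
Let $T_u$ be convolution with the density of $-\xi_u/u$.

\begin{lemma}\label{lem:norm}
Let $u\ge1$, $\theta\in(0,1]$ and $\nu=u/\theta$. Every $g\in L^2(\mathbb R)$ satisfies
$$\|T_u(Vg)\|_2\le\frac{\nu}{z_{\nu-1}}\,\|g\|_2 .$$
\end{lemma}

\begin{proof}
The operator $T_u^*T_u$ is convolution with $\frac u2e^{-u|x|}$, the Green function of $1-u^{-2}d^2/dx^2$. Put $z=z_{\nu-1}$ and
$$\psi(x)=J_\nu(ze^{-\theta x})\ \mbox{ for } x\ge0,\qquad \psi(x)=J_\nu(z)e^{ux}\ \mbox{ for } x<0 .$$
This function is bounded, and it is positive because $z<z_\nu$. It is continuously differentiable, since $\psi'(0+)=-\theta zJ_\nu'(z)=uJ_\nu(z)$. Bessel's equation gives
$$\psi-u^{-2}\psi''=(z/\nu)^2\,V^2\psi\qquad(x\ne0).$$
The homogeneous equation has no nonzero bounded solution, so $T_u^*T_u(V^2\psi)=(\nu/z)^2\psi$. Thus $V\psi$ is a positive eigenfunction, with eigenvalue $(\nu/z)^2$, of the symmetric nonnegative kernel $VT_u^*T_uV$ on $[0,\infty)$. By Schur's test the norm of this kernel is at most $(\nu/z)^2$. That norm equals $\|T_uV\|^2$.
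\end{proof}

\begin{proposition}\label{prop:up}
For every LT code, every $\lambda>0$, every $\theta\in(0,1]$ and every integer $1\le\ell\le k/2$,
\begin{equation}\label{eq:up}
Z(\theta)\le\frac12\Bigl(\frac k{\theta\ell^{3/2}}\Bigr)^{1/2}\ \prod_{u=\ell}^{k-\ell}\frac{u/\theta}{z_{(u/\theta)-1}} .
\end{equation}
If $\Lambda\to\infty$, then $Z(\theta)\le\exp(-(\kappa-o(1))\Lambda)$, uniformly in the LT code and in $\lambda$.
\end{proposition}

\begin{proof}
In (\ref{eq:walk}) discard the factors with $u>k-\ell+1$, which are at most $1$. Let $g_{k-\ell+1}$ be the density of $X_{k-\ell+1}$. By Plancherel's theorem,
$$\|g_{k-\ell+1}\|_2^2=\frac1{2\pi}\int\prod_{j=k-\ell+1}^k\frac{1}{1+y^2/j^2}\,dy\le\frac1{2\pi}\int\frac{dy}{1+\ell y^2/k^2}=\frac k{2\sqrt\ell}.$$
For $u=k-\ell,\ldots,\ell$, let $g_u$ be the density of $X_u$ weighted by $\prod_{j=u+1}^{k-\ell+1}V(X_j)$. Then $g_u$ is a translate of $T_u(Vg_{u+1})$, so Lemma~\ref{lem:norm} bounds each norm in terms of the previous one.

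The remaining factors satisfy $\prod_{u\le\ell}V(X_u)\le V(\sum_{u\le\ell}X_u)=V(\ell X_\ell+R)$, where $R$ is independent of $X_\ell,\ldots,X_k$. By Minkowski's inequality the function $x\mapsto\Ex V(\ell x+R)$ has $L^2$ norm at most $(2\theta\ell)^{-1/2}$. Hence $Z(\theta)\le(2\theta\ell)^{-1/2}\|g_\ell\|_2$, which gives (\ref{eq:up}).

Now take $\ell=\lceil t_k\rceil$. The factor in front of the product is at most $1/2$, and $k^{2/3}\le\ell=o(k)$. By (\ref{eq:zero}) the $u$-th factor of the product is $\exp(-(\gamma+o(1))/t_u)$, uniformly in $u\ge\ell$. Finally, $\sum_{u=\ell}^{k-\ell}1/t_u=(3-o(1))\Lambda$.
\end{proof}

Taking $\theta=\ell=1$ and $\lambda=k$ in (\ref{eq:up}) gives a bound for every LT code of every length $k\ge2$:
$$S_f(k)\le\frac{k!\,e^k}{k^k}\cdot\frac{\sqrt k}2\cdot\frac{(k-1)!}{z_0z_1\cdots z_{k-2}} .$$

\subsection{Distributions that attain the bound}

Take the ideal soliton with $\lambda=k$. Then $a(k)=1/k$, and $w_d=1/\bigl((k-1)\binom{k-2}{d-2}\bigr)$ for $d\ge2$. The identity $\sum_{i=0}^r\binom ri/\binom si=(s+1)/(s+1-r)$, valid for $r\le s$, gives
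$$a(u)-a(u+1)=\sum_{d\ge2}w_d\binom{k-u-1}{d-2}=\frac1u .$$
So the walk of the ideal soliton has no drift. We denote it by
$$Y_u=\sum_{j=u}^k\frac{1-\xi_j}j,\qquad Y_{k+1}=0 .$$

\begin{lemma}\label{lem:pos}
There is an absolute constant $C$ such that $\Pr[Y_u\ge0\mbox{ for all }u]\ge(k+1)^{-C}$ for every $k$.
\end{lemma}

\begin{proof}
Let $\sigma_u^2=\Ex Y_u^2$, which lies between $k^{-2}$ and $2$. We have $\Ex Y_u^4\le9\sigma_u^4$, so H\"older's inequality gives $\Ex|Y_u|\ge\sigma_u/3$, that is, $\Ex Y_u^+\ge\sigma_u/6$. By Cauchy--Schwarz, $\Pr[Y_u\ge\sigma_u/12]\ge1/144$.

Split $[k]$ into $O(\log(k+1))$ intervals, on each of which $\sigma_u^2$ varies by a factor of at most $1+1/288$. Let $u$ be the largest index of one such interval. By Kolmogorov's inequality, with probability at least $1/2$ the walk stays within $\sigma_u/12$ of $Y_u$ throughout the interval, independently of $Y_u$. So the walk is nonnegative on the interval with probability at least $1/288$. These events are all decreasing in the $\xi_j$, and Harris's inequality completes the proof.
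\end{proof}

Put $s_u=(\theta u^2)^{-1/3}$. The scales $s_u$ and $t_u$ are chosen so that
$$t_u/u^2=s_u^2,\qquad \theta s_ut_u=1,\qquad t_u/u=(\theta^2u)^{-1/3}.$$
Say that the walk is \emph{in place at $u$} if $s_u\le Y_u\le2s_u$.

\begin{lemma}\label{lem:block}
For every $\delta>0$ there are $K$ and $L\ge2$ with the following property. Let $\theta\in(0,1]$, $L\theta^{-2}\le u\le k$ and $u'=u-\lceil Kt_u\rceil$. Then $u'\ge u/2$, and for all $y\in[s_u,2s_u]$,
$$\Ex\Bigl[\prod_{j=u'}^{u-1}V(Y_j);\ \mbox{in place at }u'\ \Big|\ Y_u=y\Bigr]\ge e^{-(\gamma+\delta)K}.$$
\end{lemma}

\begin{proof}
For a standard Brownian motion $B$ started at $x>0$, let
$$P_tg(x)=\Ex_x\Bigl[\exp\Bigl(-\int_0^tB_\tau\,d\tau\Bigr)g(B_t);\ B>0\mbox{ on }[0,t]\Bigr].$$
By the Feynman--Kac formula, this is the semigroup on $L^2(0,\infty)$ generated by $\frac12\frac{d^2}{dx^2}-x$ with a Dirichlet condition at $0$. The generator has discrete spectrum. Its largest eigenvalue is $-\gamma$, which is simple and has the positive eigenfunction $\mathrm{Ai}(2^{1/3}x-\alpha)$; see \cite{fs,isv}. Hence $e^{\gamma t}P_t\mathbf 1_{[1,2]}$ converges in $L^2$ to a positive multiple of this eigenfunction. The convergence is also uniform, because $P_1$ is dominated by the heat kernel and so is bounded from $L^2$ to $L^\infty$. We can therefore fix $K$ with $P_K\mathbf 1_{[1,2]}(x)>e^{-(\gamma+\delta)K}$ for all $x\in[1,2]$.

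If no $L$ worked, there would be counterexamples with $\theta^2u\to\infty$ and $y/s_u\to x\in[1,2]$. Along them $t_u\to\infty$, $u'/u\to1$ and $s_{u'}/s_u\to1$. By the invariance principle, the process $Y_{u-\lfloor\tau t_u\rfloor}/s_u$ converges in law, on bounded intervals of $\tau$, to Brownian motion started at $x$. Since $\theta s_ut_u=1$, the sum $\theta\sum_jY_j$ is a Riemann sum for the integral of this process over $[0,K]$. The functional in the lemma is bounded, and its limit is almost surely continuous at the Brownian path. So the expectations converge to $P_K\mathbf 1_{[1,2]}(x)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:low}
Fix $\varepsilon>0$ and let $\theta\in(0,1]$ satisfy $\Lambda\to\infty$. For all large $k$ there are an LT code and a mean $\lambda$ with $Z(\theta)\ge e^{-(\kappa+\varepsilon)\Lambda}$. If $\Lambda/\log k\to\infty$, one can take the ideal soliton and $\lambda=k$.
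\end{proposition}

\begin{proof}
Put $\delta=\varepsilon/8$ and take $K,L$ from Lemma~\ref{lem:block}. Implied constants may depend on $\varepsilon$. We begin with the ideal soliton and divide its walk into three parts.

\emph{The start.} Let $u_0=k+1-\lceil t_k\rceil$, and let $u_1$ be the largest $u$ with $Y_u\ge s_u$. By the central limit theorem, $\Pr[Y_{u_0}\ge s_{u_0}]$ is bounded away from $0$. By Lemma~\ref{lem:pos} and Harris's inequality, the event
\begin{equation}\label{eq:start}
u_1\mbox{ exists},\quad u_1\ge u_0,\quad\mbox{and}\quad Y_u\ge0\mbox{ for all }u\ge u_1
\end{equation}
has probability $k^{-O(1)}$. The step leading to $Y_u$ is at most $1/u\le s_u$, so on this event the walk is in place at $u_1$. Also $\theta\sum_{u\ge u_1}Y_u\le2\theta s_{u_0}\lceil t_k\rceil=O(1)$.

\emph{The middle.} Starting at the stopping time $u_1$, apply Lemma~\ref{lem:block} to consecutive blocks until one ends at an index $u_2<L\theta^{-2}$. On each block $\sum_j1/t_j\ge K$, so there are at most $3\Lambda/K$ blocks. Together they contribute a factor of at least $e^{-(\kappa+3\delta)\Lambda}$ and leave the walk in place at $u_2$.

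\emph{The end.} For $u<u_2$ write $Y_u=Y_{u_2}+Y'_u$. Given the past, $Y'$ is the walk of the ideal soliton of length $u_2-1$. Put $R=\sum_{u<u_2}Y'_u=\sum_{j<u_2}(1-\xi_j)$. Then
\begin{equation}\label{eq:end}
\theta\sum_{u<u_2}Y_u\le2\theta u_2s_{u_2}+\theta R\le2L^{1/3}+\theta R .
\end{equation}
Since $\Ex e^{t(1-\xi_j)}\le e^{t^2/2}$ for $t\ge0$, we have $\Pr[R>y]\le e^{-y^2/(2u_2)}$ for $y\ge0$. So by Lemma~\ref{lem:pos}, with probability at least $u_2^{-C}/2$ the walk $Y'$ is nonnegative and $R\le(2u_2\log(2u_2^C))^{1/2}$. In that case (\ref{eq:end}) is $O(\sqrt{\log k})$.

By the Markov property the three parts combine to give
$$\log Z(\theta)\ge-(\kappa+3\delta)\Lambda-O(\log k).$$
This proves the second claim.

For the first claim we modify the code so that the start and the end cost only a constant factor. Add to $a(u)$ the quantity
$$h_u=\delta\,s_k\,(k/u)^{3/4}.$$
This can be done within the class of LT codes. The weights $w_d=(1-e^{-s})^de^{-s(k-d)}$, $d\ge1$, produce the function $(e^s-1)e^{-su}$, and $u^{-3/4}=\Gamma(3/4)^{-1}\int_0^\infty s^{-1/4}e^{-su}\,ds$ is a positive mixture of such functions. We add the corresponding weights to those of the soliton, let $\lambda$ be the total weight, and normalize to obtain $\omega$. Now $X_u=Y_u+h_u$ and $\theta\sum_uh_u\le4\delta\theta ks_k=4\delta\Lambda$. Hence
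$$Z(\theta)\ge e^{-4\delta\Lambda}\ \Ex\bigl[e^{-\theta\sum_uY_u};\ Y_u\ge-h_u\mbox{ for all }u\bigr].$$

In (\ref{eq:start}) we may now replace $Y_u\ge0$ by $Y_u\ge-\delta s_k$. The resulting event has probability bounded away from $0$, by the invariance principle. The middle is unchanged. For the end, note that $uh_u^2=\delta^2\Lambda^{1/2}(\theta^2u)^{-1/2}$ and that $Y'_u$ has variance at most $2/u$. Kolmogorov's inequality on each range $2^i\le u<2^{i+1}$ gives
$$\Pr[Y'_u<-h_u\mbox{ for some }u<u_2]\le\sum_{i\ge0:\ 2^i<u_2}\frac{4\,(\theta^22^{i+1})^{1/2}}{\delta^2\Lambda^{1/2}}=O(\Lambda^{-1/2}).$$
Moreover $R\le2\sqrt{u_2}$ with probability at least $3/4$, and then (\ref{eq:end}) is $O(1)$. Altogether $\log Z(\theta)\ge-(\kappa+7\delta)\Lambda-O(1)$.
\end{proof}

\subsection{Passing to a fixed number of output symbols}
\label{sec:fixed}

We now prove Theorem~\ref{thm:lt}. Let $\theta$ be the maximizer in the definition of $I=I_\kappa(k,m)$, so that $I=\kappa\Lambda+m\log(1-\theta)$. If $m=0$ then $\theta=1$. Otherwise $0<\theta<1$ and
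\begin{equation}\label{eq:crit}
-m\log(1-\theta)\le\frac{m\theta}{1-\theta}=\frac23\kappa\Lambda .
\end{equation}
In both cases $\kappa\Lambda/3\le I\le\kappa\Lambda$. Therefore $\Lambda\to\infty$ when $m=o(\sqrt k)$, and $\Lambda/\log k\to\infty$ when $m=o(\sqrt{k/\log k})$.

\emph{Upper bound.} Take $\lambda=k$, and keep in (\ref{eq:Z}) only the terms with $m\le j\le m+\sqrt k$. In these terms $\Pr[N=k+j]$ is at least a constant times $k^{-1/2}$, and $S_f(k+j)\ge S_f(k+m)$. Summing the geometric series and using $\theta\sqrt k=\Lambda^{3/2}\to\infty$, we get
\begin{equation}\label{eq:extract}
S_f(k+m)\le O(\Lambda^{3/2})\,(1-\theta)^{-m}\,Z(\theta).
\end{equation}
By Proposition~\ref{prop:up}, the right side is at most $\exp(-I+o(\Lambda))$ for every LT code.

\emph{Lower bound.} Passing to subsequences, we may assume that $m/k^{1/3}$ either tends to $0$ or is bounded away from $0$. In the first case $I\sim\kappa k^{1/3}$. Since $S_f(k+m)\ge S_f(k)\ge Z(1)$, it is enough to apply Proposition~\ref{prop:low} to the ideal soliton at the point $1$.

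In the second case, (\ref{eq:crit}) shows that $\theta$ is bounded away from $1$. Fix a small $\eta>0$ and put
$$\theta_1=(1+\eta)\theta,\qquad\theta_2=(1+2\eta)\theta<1,\qquad m'=m\,(1+2\eta)^{-1/3}\,\frac{1-\theta_2}{1-\theta}=(1-O(\eta))\,m .$$
Choose the code and $\lambda$ by Proposition~\ref{prop:low} at the point $\theta_1$, taking the ideal soliton if $\Lambda/\log k\to\infty$. With $\Lambda$ still denoting $(\theta^2k)^{1/3}$, this gives
$$Z(\theta_1)\ge\exp\bigl(-(\kappa+\varepsilon)(1+\eta)^{2/3}\Lambda\bigr).$$
By Proposition~\ref{prop:up} and (\ref{eq:crit}), the terms of $Z(\theta_1)$ with $j>m$ add up to at most
$$\Bigl(\frac{1-\theta_1}{1-\theta}\Bigr)^{m}Z(\theta)\le\exp\Bigl(-\kappa\Lambda\bigl[1+\tfrac23\eta\bigr]+o(\Lambda)\Bigr).$$
Similarly, the terms with $j\le m'$ add up to at most
$$\Bigl(\frac{1-\theta_1}{1-\theta_2}\Bigr)^{m'}Z(\theta_2)\le\exp\Bigl(-\kappa\Lambda\bigl[(1+2\eta)^{2/3}-\tfrac23\eta(1+2\eta)^{-1/3}\bigr]+o(\Lambda)\Bigr).$$
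The two square brackets are the values at $1+\eta$ of the tangents to $x^{2/3}$ at $1$ and at $1+2\eta$. By strict concavity both exceed $(1+\eta)^{2/3}$. So if $\varepsilon\le\eta$ is small enough, both sums are $o(Z(\theta_1))$.

The terms with $m'<j\le m$ add up to at most $S_f(k+m)(1-\theta_1)^{m'}$. Hence for large $k$,
$$\log S_f(k+m)\ge\log\frac{Z(\theta_1)}2-m'\log(1-\theta)\ge-I-O(\eta)\Lambda .$$
Since $\eta$ is arbitrary and $\Lambda=O(I)$, Theorem~\ref{thm:lt} follows. \qed

\section{Analysis of General Fountain Codes}
\label{sec:gen}

For a general code there is no one-dimensional walk. The weight that becomes useful at each step depends on which symbols were decoded, and so possibly on the earlier fluctuations of the ripple. We use instead an order of decoding that is unchanged when the thresholds are rescaled. Each stretch of steps then contains one random scale factor to which the code cannot react within that stretch. Put
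$$\kappa_0=\frac9{2e}\Bigl(\frac\pi2\Bigr)^{1/3}=1.924\ldots,\qquad\mbox{so that}\qquad\frac{4\kappa_0^3}{27}=\frac{27\pi}{4e^3}=1.055\ldots.$$

\begin{theorem}\label{thm:gen}
Let $m=m(k)\ge0$ be integers with $m=o(\sqrt k)$. Uniformly over all fountain codes of length $k$,
$$S_f(k+m)\le\exp\bigl(-(1-o(1))\,I_{\kappa_0}(k,m)\bigr).$$
Consequently the largest value of $S_f(k+m)$ over all fountain codes is $\exp\bigl(-\Theta(k/(m^2+k^{2/3}))\bigr)$.
\end{theorem}

\subsection{Recursion on the number of undecoded symbols}

A \emph{system} on a set of $u$ elements is a family of nonnegative functions $a_v(A)$, nondecreasing in $A$, for which the sum $\sum_ia_{v_i}(A_{i-1})$ has the same value $\lambda$ for every ordering. Fix $\theta\in(0,1]$. For a system, define $\D$ as before and define $Z(\theta)$ by the formula of Lemma~\ref{lem:id}. Let $Z^*(u)\le1$ be the supremum of $Z(\theta)$ over all systems on $u$ elements, with any value of $\lambda$.

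\begin{lemma}\label{lem:rec}
There are numbers $c_\ell\to\sqrt{2/\pi}$, depending only on $\ell$, such that for $2\le\ell\le u$,
$$Z^*(u)\le c_\ell\,\frac u{\theta\ell^{3/2}}\;Z^*(u-\ell).$$
\end{lemma}

\begin{proof}
Fix a system. Select $v_1,\ldots,v_\ell$ in turn, choosing $v_i$ to minimize $E_v/a_v(A_{i-1})$ over $v\notin A_{i-1}$. If at some step all the denominators vanish, then $\D$ fails by (\ref{eq:open}). We discard this event, and all expectations below are over its complement. Ties have probability $0$. Write
$$x_i=E_{v_i},\qquad \rho_i=\frac{x_i}{a_{v_i}(A_{i-1})},\qquad r_v=\max_{i\le\ell}\ \rho_i\,a_v(A_{i-1})\quad(v\notin A_\ell).$$
A given sequence $v_1,\ldots,v_\ell$ is selected exactly when
\begin{enumerate}
\item[(i)] $x_j>\rho_i\,a_{v_j}(A_{i-1})$ for all $i<j\le\ell$, and
\item[(ii)] $E_v>r_v$ for all $v\notin A_\ell$.
\end{enumerate}

\emph{The remaining system.} Condition on the selected sequence and on $x=(x_1,\ldots,x_\ell)$. By (ii), the variables $E'_v=E_v-r_v$ for $v\notin A_\ell$ are independent exponentials with mean $1$. By (\ref{eq:open}), the event $\D$ requires $\rho_i\le1$ for every $i$. Suppose this holds, and put
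$$W=\sum_{i\le\ell}a_{v_i}(A_{i-1}),\qquad M=\sum_{i\le\ell}x_i\le W .$$
We have $r_v\le a_v(A_\ell)$, so $a'_v(A)=a_v(A_\ell\cup A)-r_v$ is a system on the other $u-\ell$ elements. Its total is $\lambda'=\lambda-W-\sum_vr_v$. By (\ref{eq:open}), $\D$ implies the corresponding event for $a'$ and $E'$. Moreover,
$$\lambda-\sum_vE_v=(W-M)+\Bigl(\lambda'-\sum_{v\notin A_\ell}E'_v\Bigr).$$
It follows that
\begin{equation}\label{eq:split}
Z(\theta)\le\Ex[V(W-M)]\cdot Z^*(u-\ell).
\end{equation}

\emph{The scale factor.} Fix a sequence, and put $G=M+\sum_{v\notin A_\ell}r_v$. This is a positive function of $x$, homogeneous of degree one. Condition (i) defines a cone in $\mathbb R_+^\ell$. By (ii), the probability of selecting this sequence with thresholds in $dx$ is $e^{-G(x)}dx$ on that cone. In the coordinates $G$ and $x/G$, Lebesgue measure is the product of $G^{\ell-1}dG$ and a measure on $x/G$. Hence $G$ has the gamma density $g^{\ell-1}e^{-g}/(\ell-1)!$ and is independent of the pair formed by the sequence and $x/G$.

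Both $W$ and $M_0=M/G$ are functions of that pair. By Stirling's formula the gamma density is at most $(2\pi(\ell-1))^{-1/2}$. Since $\int V=1/\theta$ and $\Ex[1/G]=1/(\ell-1)$, we obtain
$$\Ex[V(W-GM_0)]\le\frac{\Ex[1/M_0]}{\theta\sqrt{2\pi(\ell-1)}}=\frac1\theta\sqrt{\frac{\ell-1}{2\pi}}\ \Ex[1/M].$$

Finally, $M$ is at least the sum of the $\ell$ smallest of the $u$ thresholds. By R\'enyi's representation this sum stochastically dominates $H/u$, where $H=\sum_{i=1}^\ell i\,\xi_i$. So (\ref{eq:split}) gives the lemma with
$$c_\ell=\ell^{3/2}\sqrt{\frac{\ell-1}{2\pi}}\ \Ex[1/H].$$
Now $\ell^2/H\to2$ in probability. The variables $\ell^2/H$ are bounded in $L^2$ for large $\ell$, because $H\ge(\ell/2)\sum_{i>\ell/2}\xi_i$. Thus $\ell^2\,\Ex[1/H]\to2$, and $c_\ell\to\sqrt{2/\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\theta$ be the maximizer for $I_{\kappa_0}(k,m)$. As in Section~\ref{sec:fixed}, $\Lambda$ is of the same order as $I_{\kappa_0}(k,m)$ and tends to infinity. Fix $\eta\in(0,1)$ and put $b=e\,(2/\pi)^{1/3}$. Starting from $u=k$, apply Lemma~\ref{lem:rec} with $\ell=\lceil bt_u\rceil$ for as long as $u\ge\eta k$.

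In this range $\ell\to\infty$ and $\ell/u\to0$ uniformly. So each application contributes a factor $e^{-3/2+o(1)}$, and removes a range of indices $j$ on which $\sum_j1/t_j=b+o(1)$. Since $\sum_{\eta k\le j\le k}1/t_j\sim3(1-\eta^{1/3})\Lambda$, we get
$$\log Z^*(k)\le-(1-o(1))\,\frac9{2b}\,(1-\eta^{1/3})\,\Lambda .$$
Here $9/(2b)=\kappa_0$ and $\eta$ is arbitrary. By Lemma~\ref{lem:id}, $Z(\theta)\le\exp(-(\kappa_0-o(1))\Lambda)$ for every fountain code. Inequality (\ref{eq:extract}) did not use symmetry, and it now gives the upper bound. The last assertion follows by combining this with Theorem~\ref{thm:lt}.
\end{proof}

\subsection{Implications for the comparison of the two models}

For the ideal soliton, Lemma~\ref{lem:pos} and Theorem~\ref{thm:lt} give
$$S_p(k)\ge(k+1)^{-C},\qquad S_f(k)=\exp\bigl(-(\kappa+o(1))k^{1/3}\bigr).$$
The first bound holds also in the variant of the model used in \cite{ms}. So at equal values of $n$, even the logarithms of the two success probabilities can differ by a factor $k^{1/3-o(1)}$.

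Nor can the shift of order $\sqrt n$ between the models be reduced. Theorem~\ref{thm:lt} and the inequality $S_p(k)\ge\Pr[N\ge k+m]\,S_f(k+m)$ give $\max_\Omega S_p(k)\ge\exp(-O(k/m^2))$, however slowly $k/m^2$ tends to infinity. Hence there are LT codes with $S_p(k)$ bounded away from $0$. Yet by Theorem~\ref{thm:gen}, $S_f(k+o(\sqrt k))\to0$ for every sequence of fountain codes.

In the other direction, the scale factor of Lemma~\ref{lem:rec} can be applied to all $k$ thresholds at once. This gives an exact form of the comparison, which shows that the two models have decoding times of comparable variance when the mean overhead is proportional to $k$.

\begin{theorem}\label{thm:mix}
For every fountain code of length $k$ there is a random variable $\Theta\in[0,1]$ such that, for all $n$ and $\lambda$,
$$S_f(n)=\Pr[\mathrm{Bin}(n,\Theta)\ge k],\qquad S_p(\lambda)=\Pr[\mathrm{Poisson}(\lambda\Theta)\ge k].$$
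If the number $T$ of output symbols needed by the decoder has finite mean $\mu$, then $\mathrm{Var}\,T\ge\mu(\mu-k)/k$.
\end{theorem}

\begin{proof}
Let $\lambda^*$ be the least $\lambda$ for which $\D$ holds, or $\infty$ if there is none. The functions $a_v$ are proportional to $\lambda$, so $\lambda^*$ is homogeneous of degree one in the thresholds. Put $G=\sum_vE_v$ and $\Theta=G/\lambda^*$. By (\ref{eq:sum}), $\Theta\le1$. Since $\Theta$ depends only on the ratios $E_v/G$, it is independent of $G$, which has the gamma law with shape $k$. By Lemma~\ref{lem:id} with $\theta=0$,
$$S_p(\lambda)=\Pr[G\le\lambda\Theta]=\Pr[\mathrm{Poisson}(\lambda\Theta)\ge k]=\sum_n\frac{e^{-\lambda}\lambda^n}{n!}\Pr[\mathrm{Bin}(n,\Theta)\ge k].$$
Comparing coefficients of $\lambda^n$ in $e^\lambda S_p(\lambda)$ gives the formula for $S_f$. Thus $T$ is distributed as the time of the $k$-th success in independent trials with success probability $\Theta$. Therefore $\mu=k\,\Ex[1/\Theta]$ and
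$$\mathrm{Var}\,T\ge k\,\Ex[\Theta^{-2}-\Theta^{-1}]\ge\mu^2/k-\mu .\qedhere$$
\end{proof}

When symbols arrive as a Poisson process of rate $1$, the decoding time has variance $\mathrm{Var}\,T+\mu$. So for $\mu>k$, passing to the Poisson model multiplies the variance by at most $\mu/(\mu-k)$.

\section{Discussion}

The main question left open is the constant for general fountain codes. At zero overhead we have shown that the optimal exponent lies between $(\kappa_0-o(1))k^{1/3}$ and $(\kappa+o(1))k^{1/3}$. We conjecture that $\kappa$ is correct, so that the ideal soliton has the best exponent among all distributions on subsets. Lemma~\ref{lem:rec} uses only one degree of freedom in each stretch of steps, and a proof would need a substitute for Lemma~\ref{lem:norm} that does not rely on symmetry. It would also be interesting to find the lower-order terms in Theorem~\ref{thm:lt}. Our bounds do not cover precodes or decoders that inactivate symbols.

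\end{document}
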